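# Best of Both Worlds without Stability or Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dann, Wei and Zimmert (2023) convert bandit algorithms that are stable under importance weighting into best-of-both-worlds algorithms. Their regret is $O(\sqrt{cT})$ against an adversary. With a unique optimal action, gap $\Delta$ and corruption $C$, it is $O(c\log T/\Delta+\sqrt{cC\log T/\Delta})$. We give a reduction that needs no stability, allows many optimal actions, and lowers the corruption term to $\sqrt{cC/\Delta}$. An extension makes the leading term instance-dependent. For multi-armed bandits it attains the exact asymptotically optimal constant together with minimax adversarial regret. For linear bandits we prove that this is impossible: adversarial robustness can cost a factor of the dimension.

## 1 Introduction

Bandit problems admit logarithmic regret when losses are i.i.d. (Lai and Robbins, 1985) and square-root regret when they are adversarial (Auer et al., 2002). Best-of-both-worlds algorithms achieve both without knowing the regime (Bubeck and Slivkins, 2012; Zimmert and Seldin, 2021). Most are built for one problem at a time. Dann, Wei and Zimmert (2023), DWZ below, gave a general reduction instead. It requires a stability property of the base algorithm, and its authors point out two further limitations: the optimal action must be unique, and the bound reflects only the smallest gap.

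We address all three issues for problems with $\sqrt T$ regret in which the learner observes its own loss.

1. We reduce best of both worlds to a plain worst-case guarantee and remove $\log T$ from the corruption term (Theorem 2).
2. The reduction tolerates ties. To our knowledge, it gives the first $O(\log T)$ best-of-both-worlds bounds without uniqueness for linear, contextual and graph bandits (Corollary 8).
3. We obtain instance-dependent leading terms with the same corruption term, including the exact constant for multi-armed bandits (Theorem 10).
4. We prove a matching lower bound on the leading terms for linear bandits (Theorem 9).

| Setting | Result | Leading term | Corruption term | Ties |
|---|---|---|---|---|
| General | DWZ (needs stability) | $\frac c\Delta\log T$ | $\sqrt{cC\log T/\Delta}$ | no |
| | **Theorem 2** | $\frac c\Delta\log(2+T\Delta^2/c)$ | $\sqrt{cC/\Delta}$ | yes |
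| Linear, $c=d\log N$ | Zhao and Tan (2026) | $\Gamma\log N\log T$ | $\sqrt{cC}\,\Delta^{-129/256}$ | no |
| | **Theorem 10(a)** | $\Gamma\log N\log T$ | $\sqrt{cC/\Delta}$ | yes |
| Multi-armed, $c=N$ | Ito (2021a) | $\sum_x\frac{\log T}{\Delta_x}$ | $\sqrt{C\sum_x\frac{\log T}{\Delta_x}}$ | yes |
| | **Theorem 10(b)** | exactly optimal | $\sqrt{NC/\Delta}$ | yes |

*Table 1. All rows have adversarial regret $O(\sqrt{cT})$. Here $N$ is the number of actions and $\Gamma$ is defined in Section 6. Lower-order terms and the cost $D$ of corrupting ties are omitted.*

## 2 Related Work

Uniqueness was removed for multi-armed bandits by Ito (2021a) and Jin, Liu and Luo (2023), through analyses of particular regularizers. For linear bandits, Lee et al. (2021) obtained instance-dependent bounds of order $\log^2T$, and Zhao and Tan (2026) reached $\log T$. The latter prove an $\Omega(\min\{\sqrt T,\sqrt{C/\Delta}\})$ lower bound, which leaves a factor $\Delta^{-1/256}$ to their upper bound. We close this gap and show that their factor $\log N$ is necessary in general. For multi-armed bandits, Ito, Tsuchiya and Honda (2022) come within a factor of about two of the optimal constant. A recent preprint (arXiv:2612.50118) studies the exact constant for corrupted Gaussian bandits and notes that existing best-of-both-worlds bounds miss it.

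Several of our ingredients are borrowed. Playing a candidate against its complement follows DWZ. Paying for a base algorithm with negative regret comes from Corral (Agarwal et al., 2017). Keeping one copy per dyadic feedback probability is the STABILISE device (Jin et al., 2023; Liu, Wei and Zimmert, 2023). Auer and Chiang (2016) use accumulated negative regret to afford infrequent tests, and Lee et al. (2021) extract gap estimates from a high-probability adversarial algorithm.

## 3 Preliminaries

There are $N\ge2$ actions in $\mathcal X$. A problem is a class of laws for one round. Each law specifies a loss vector $\ell_t\in[0,1]^{\mathcal X}$ and the feedback of every action. The environment chooses a law from the class, possibly at random and depending on the past. The learner computes a distribution $p_t$ from its observations and draws $A_t\sim p_t$. Its feedback includes $\ell_{t,A_t}$.

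Let $\mathbb E_t$ condition on the past and the chosen law. Write $\mu_t(x)=\mathbb E_t\ell_{t,x}$, extended linearly to distributions, and
$$\mathrm{Reg}_\tau(x)=\mathbb E\sum_{t\le\tau}\big(\mu_t(p_t)-\mu_t(x)\big),\qquad \mathrm{Reg}_T=\max_x\mathrm{Reg}_T(x).$$

Let $\emptyset\ne U\subseteq\mathcal X$ and $\Delta\in(0,1]$. The environment is in the **$(U,\Delta,C,D)$ regime** if, for all $u,u'\in U$ and $x\notin U$,
$$\mu_t(x)-\mu_t(u)\ge\Delta-C_t,\qquad |\mu_t(u)-\mu_t(u')|\le D_t.$$
Here $C_t\in[0,2]$ and $D_t\ge0$ are predictable, with $\sum_tC_t\le C$ and $\sum_tD_t\le D$ almost surely. The corrupted regime of DWZ is the case $|U|=1$, $D=0$.

We often feed an algorithm only on rounds selected by coins that, given the past, are independent of the current losses. It then faces another environment of the same problem and regime. The number of rounds it sees is a stopping time for that environment.

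The problem has **estimation dimension** $d\ge1$ if the following holds for every distribution $p$. The feedback of $A\sim p$ yields unbiased estimates $\hat\ell(x)$ of the mean losses on the support of $p$, with
$$\mathbb E\hat\ell(x)^2\le v(x,p),\qquad \sum_xp(x)v(x,p)\le d$$
for a known function $v$. If each round has an observed context, these conditions hold given the context, and $v$ may depend on it. Importance weighting shows that we can always take $d\le N$.

## 4 Main Techniques

### 4.1 The worst-case condition and the main theorem

**Definition 1 (worst-case condition).** The condition holds with constant $c\ge1$ if every nonempty $S\subseteq\mathcal X$ has an algorithm $\mathcal A_S$, playing in $S$, such that $\mathrm{Reg}_\tau(x)\le\sqrt{c\,\mathbb E\tau}$ for all $x\in S$, all environments and all bounded stopping times $\tau$.

A fixed-horizon bound suffices if the class contains a round with zero losses: pad with such rounds after $\tau$ and use the doubling trick. An algorithm that is stable in the sense of DWZ, with constants $c_1,c_2$, satisfies the inequality with $c=O(c_1+c_2)$.

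**Theorem 2.** *Under the worst-case condition there is an algorithm, not given $T,U,\Delta,C$ or $D$, with $\mathrm{Reg}_T=O(\sqrt{cT})$ in every environment. In the $(U,\Delta,C,D)$ regime it has*
$$\mathrm{Reg}_T=O\left(\frac c\Delta\log\Big(2+\frac{T\Delta^2}c\Big)+\sqrt{\frac{cC}\Delta}+D+\frac d\Delta\log\frac N\Delta\right).$$
*A second version uses no loss estimators and calls $\mathcal A_S$ only for $\mathcal X$, singletons and their complements. It has the same adversarial bound. When $|U|=1$, its regret is bounded by the first two terms alone.*

For $c_2=O(c_1)$, the second version strengthens the combination of Theorems 6 and 11 of DWZ. The term $\sqrt{cC/\Delta}$ matches the multi-armed lower bound of Ito (2021b). Linear dependence on $D$ is needed: by the usual two-armed lower bound, two actions of $U$ whose means differ by $D/T$ force regret $\Omega(D)$ for $D\le\sqrt T$.

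### 4.2 First reduction: Best of Both Worlds → Head Starts

We work in epochs, each with a candidate set $S$. Negative regret against actions outside $S$ buys the right to explore less in the next epoch.

**Definition 3 (head-start condition).** An epoch routine receives a nonempty set $S$, a length $L$ and a head start $a\ge0$. After $L$ rounds it returns a verdict (pass or fail), a credit $b\ge0$ and a nonempty $S'\subseteq S$. Put $\rho=28\sqrt{cL}$. The routine satisfies the head-start condition with burn-in $L_0=L_0(U,\Delta,C,D)$ if the following hold.

- **(H1)** In every environment, $\mathrm{Reg}(x)\le2\rho$ for $x\in S$, and $\mathrm{Reg}(x)\le2\rho+\frac32\rho a-\frac14\rho\,\mathbb Eb$ for $x\notin S$.
- **(H2)** If $S=\mathcal X$, it passes. Otherwise, passing implies $b\ge200$.
- **(H3)** In the $(U,\Delta,C,D)$ regime, if $L\ge L_0$ and $S\supseteq U$, then $\Pr(\text{pass},\,S'\ne U)\le1/16$.
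- **(H4)** If moreover $S=U$, put $s=1+C/\rho$, $h=s/(s+a)$ and $\beta=s\rho/(\Delta L)$. For $u\in U$, each of
$$\frac{\mathrm{Reg}(u)-\mathbb E\sum_tD_t}\rho-h,\qquad \mathbb E\frac s{s+b},\qquad \Pr(\text{fail or }S'\ne U)$$
is at most $O(\beta+\sqrt{\beta h})$.

The regret bounds must also hold, with $b=0$, if the epoch is interrupted at a stopping time.

> **Algorithm 1.** Start with $S_1=\mathcal X$ and $a_1=0$. For $k=1,2,\dots$:
> 1. Run the routine on $(S_k,L_k=2^k,a_k)$, obtaining a verdict, $b_k$ and $S'$.
> 2. Set $S_{k+1}=S'$ on a pass and $S_{k+1}=\mathcal X$ on a fail.
> 3. Set $a_{k+1}=b_k/20$ if $S_{k+1}=S_k$, and $a_{k+1}=0$ otherwise.

**Theorem 4.** *Under the head-start condition, Algorithm 1 has regret $O(\sqrt{cT})$ at every stopping time $\tau\le T$. In the $(U,\Delta,C,D)$ regime,*
$$\mathrm{Reg}_T=O\left(\frac c\Delta\log\Big(2+\frac{T\Delta^2}c\Big)+\sqrt{\frac{cC}\Delta}+D+\sqrt{cL_0}\right).$$

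The proof is in Appendix A.

**Ideas behind the first reduction.** A candidate set that is too large gets trimmed. A set that omits an optimal action may survive, since ties are hard to detect. But it survives only by earning a large credit, and that credit is negative regret which pays for the epoch. When $S=U$, the head start grows until an epoch costs about $c/\Delta$.

### 4.3 Second reduction: Head Starts → Worst-Case Regret

**Definition 5 (screening algorithm).** A screening algorithm for $(S,L)$ plays in $S$ and has $\mathrm{Reg}_\tau(x)\le\sqrt{cL}$ for all $x\in S$ and stopping times $\tau\le L$. When stopped, it returns a nonempty $S'\subseteq S$. It has burn-in $L_0$ if, in the $(U,\Delta,C,D)$ regime with $L\ge L_0$ and $S\supseteq U$, the probability $\Pr(\tau\ge L/4,\ S'\ne U)$ is at most $1/32$, and at most $1/L$ when $S=U$.

**Lemma 6.** *Assume the worst-case condition.*

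*(a) Running $\mathcal A_S$ and returning its most played action is a screening algorithm. For $|U|=1$ it has $L_0=O(c/\Delta^2+C/\Delta)$.*

*(b) After multiplying $c$ by a universal constant, there is a screening algorithm such that, for every $U$,*
$$\sqrt{cL_0}=O\Big(\frac{c+d\log(N/\Delta)}\Delta+\sqrt{cC/\Delta}+D\Big).$$

The routine below divides play between $S$ and its complement. It uses $\phi(z)=\frac1{2(1+z)^2}$ for $z\ge0$ and $\phi(z)=1-\phi(-z)$ for $z<0$, which imitates two-armed Tsallis-INF.

> **Algorithm 2.** The *inner side* has fresh copies $j=1,2,\dots$ of $\mathcal A_S$, except that copy 1 is the screening algorithm. The *outer side* has fresh copies of $\mathcal A_{\mathcal X\setminus S}$. Set $z_1=b=a$ and $b'=0$. For $t=1,\dots,L$:
> 1. Give the outer side probability $w_t=\phi(z_t)$ and the inner side $1-w_t$. On a side with probability $\pi$, the copy *on duty* is the least $j\ge1$ with $2^{-j}\le\pi$.
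> 2. Draw a side, then an action from its copy on duty. Feed that copy with probability $2^{-j}/\pi$.
> 3. Let $\hat g_t=\ell_{t,A_t}/w_t$ if the outer side played, and $\hat g_t=-\ell_{t,A_t}/(1-w_t)$ otherwise. Put $z'=z_t+\hat g_t/\rho$.
> 4. If $z'>b$, set $b\leftarrow(z'+b)/2$ and $z_{t+1}=b$. If $z'<-b'$, set $b'\leftarrow(b'-z')/2$ and $z_{t+1}=-b'$. Otherwise set $z_{t+1}=z'$.
>
> Return $b$ and the screening algorithm's $S'$. Pass if $\sum_tw_t\le10^{-5}L$. When $S=\mathcal X$, use $w_t=0$ and skip steps 3 and 4.

**Theorem 7.** *If the screening algorithm has burn-in $L_0$, then Algorithm 2 satisfies the head-start condition with burn-in $\max\{L_0,512\}$.*

Appendices B and C prove Theorem 7 and Lemma 6. Together with Theorem 4, they give Theorem 2.

**Ideas behind the second reduction.** Each copy is fed at a constant rate while on duty, so it never sees an importance weight. The outer copies together have regret $O(\sqrt{cL}(1+b))$. Step 4 sets aside half of each excess over the previous record. This covers both that regret and the next head start.

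## 5 Case Study: Linear, Contextual and Graph Bandits

**Corollary 8.** *Consider $d$-dimensional linear bandits, contextual bandits with $d$ arms and $N$ policies, or an undirected feedback graph with self-loops and independence number $d$. Put $c=d\log N$. For $T\ge2$, one algorithm has adversarial regret $O(\sqrt{cT})$ and regret $O(c\log T/\Delta+\sqrt{cC/\Delta}+D)$ in every $(U,\Delta,C,D)$ regime.*

*Proof.* Lemmas 9, 10 and 14 of DWZ, with all weights equal to one, give Definition 1 with constant $O(d\log N)$. The standard estimators have dimension $d$. For linear bandits, $v(x,p)=x^\top(\mathbb E_pAA^\top)^+x$. In the other two cases, $v(x,p)$ is the inverse probability of observing the loss of $x$ (for graphs, see Alon et al., 2013). If $\Delta\ge T^{-1/2}$, the last term of Theorem 2 is $O(c\log T/\Delta)$. Otherwise $\sqrt{cT}\le c/\Delta$. ∎

The leading term cannot be improved in general. Take the linear bandit in $\mathbb R^{n+2}$ with actions $x_0=(1,0,\mathbf 0)$ and $(0,1,z)$ for $z\in\{\pm1\}^n$. Let $\nu_\Delta$ have Bernoulli losses with mean $\frac12-\Delta$ at $x_0$ and $\frac12$ elsewhere.

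**Theorem 9.** *Let $\Delta\le1/64$ and $R\ge1$. If an algorithm has $\mathrm{Reg}_T\le R$ against every adaptive adversary, then on $\nu_\Delta$*
$$\mathrm{Reg}_T\ge\frac{n^2}{3000\Delta}\Big\lfloor\log_2\frac{\Delta T}R\Big\rfloor .$$

The proof is in Appendix D. Here $c=\Theta(n^2)$. For $R=O(\sqrt{cT})$, the bound matches the first term of Theorem 2 once $T\Delta^2/c$ exceeds a constant.

## 6 Further Adaptations: Instance-Dependent Constants

Fix a law $\nu$ with means $\mu$, least mean $\mu^*$, optimal set $U\ne\mathcal X$, gaps $\Delta_x$ and least positive gap $\Delta$. A **$C$-corruption** of $\nu$ is an environment with $\|\mu_t-\mu\|_\infty\le\kappa_t$, where $\kappa_t$ is predictable and $\sum_t\kappa_t\le C$. It lies in a $(U,\Delta,2C,D)$ regime with $D\le2C$, and with $D=0$ if $|U|=1$.

For problems without contexts and $\omega\in(0,\infty)^{\mathcal X}$, let $|\omega|=\sum_x\omega(x)$ and $v(x,\omega)=v(x,\omega/|\omega|)/|\omega|$. Define
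$$\Gamma=\inf\Big\{\sum_x\omega(x)\Delta_x:\ v(x,\omega)\le\Delta_x^2\ \text{ for all }x\notin U\Big\}.$$
For linear bandits with a unique optimum and unit Gaussian noise, $2\Gamma$ is the optimal coefficient of $\log T$ (Lattimore and Szepesvári, 2017).

For multi-armed bandits with $\mu^*>0$, define
$$\mathcal K_x=\max_{0\le\alpha\le1}\mathbb E_\nu\log(1-\alpha+\alpha\ell_x/\mu^*).$$
This is the least KL divergence from the law of arm $x$ to a law on $[0,1]$ with mean at most $\mu^*$ (Honda and Takemura, 2010). No algorithm with subpolynomial regret on all instances has a coefficient of $\log T$ below $\sum_{x\notin U}\Delta_x/\mathcal K_x$ (Burnetas and Katehakis, 1996). In this setting we also require corruptions to perturb i.i.d. losses: $\mathbb E_t|\ell_{t,x}-\ell^0_{t,x}|\le\kappa_t$ for a fresh draw $\ell^0_t\sim\nu$.

**Theorem 10.** *Assume the worst-case condition and that $T$ is known. In each case below, an algorithm not given $\nu$ has regret $O(\sqrt{cT})$ in every environment. In every $C$-corruption of $\nu$ it has*
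$$\mathrm{Reg}_T\le(G+o(1))\log T+O\big(\sqrt{cC/\Delta}+D\big).$$
*The $o(1)$ depends on the problem and $\nu$, but not on the corruption.*

*(a) For problems without contexts, $G=O(\Gamma\log N)$.*

*(b) For multi-armed bandits with $\mu^*>0$, $c=O(N)$ and $G=\sum_{x\notin U}\Delta_x/\mathcal K_x$.*

The algorithm and proof are in Appendix E. On $\nu_\Delta$, uniform weights on the cube give $\Gamma\le(n+1)/\Delta$, while $\log N=\Theta(n)$. Theorem 9 therefore shows that the factor $\log N$ in (a) cannot be removed, even if adversarial regret $T^{0.99}$ is allowed.

**Ideas behind the extension.** Each rejected action gets a bank that estimates our negative regret against it. In (b), we sample the action with probability inversely proportional to its bank. The importance-weighted update then multiplies the bank by $1-\alpha+\alpha\ell_x/\mu^*$. This is a Kelly bet with growth rate $\mathcal K_x$, so about $\log T/\mathcal K_x$ samples raise the bank to $T$. The sampling rule resembles the MED policy of Honda and Takemura (2011). Here the same quantity also certifies adversarial regret.

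## 7 Conclusion

Worst-case guarantees on subsets of actions suffice for best of both worlds, with or without ties. Adversarial robustness leaves the asymptotic constant unchanged for multi-armed bandits, but not for linear bandits.

We do not cover the $T^{2/3}$, data-dependent and MDP extensions of DWZ, or graphs without self-loops. Our corruption budgets hold almost surely, whereas self-bounding arguments also handle budgets in expectation. Theorem 10 is asymptotic, and its remainder is large.

## References

- Agarwal, Luo, Neyshabur, Schapire (2017). Corralling a band of bandit algorithms. COLT.
- Alon, Cesa-Bianchi, Gentile, Mansour (2013). From bandits to experts: a tale of domination and independence. NeurIPS.
- *Asymptotically optimal Gaussian bandits with adaptive corruption.* arXiv:2612.50118.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. SIAM J. Comput.
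- Auer, Chiang (2016). An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT.
- Bubeck, Slivkins (2012). The best of both worlds: stochastic and adversarial bandits. COLT.
- Burnetas, Katehakis (1996). Optimal adaptive policies for sequential allocation problems. Adv. Appl. Math.
- Dann, Wei, Zimmert (2023). A blackbox approach to best of both worlds in bandits and beyond. arXiv:2302.09739.
- Honda, Takemura (2010). An asymptotically optimal bandit algorithm for bounded support models. COLT.
- Honda, Takemura (2011). An asymptotically optimal policy for finite support models in the multiarmed bandit problem. Machine Learning.
- Ito (2021a). Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds. COLT.
- Ito (2021b). On optimal robustness to adversarial corruption in online decision problems. NeurIPS.
- Ito, Tsuchiya, Honda (2022). Adversarially robust multi-armed bandit algorithm with variance-dependent regret bounds. COLT.
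- Jin, Liu, Luo (2023). Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms. NeurIPS.
- Jin, Liu, Rouyer, Chang, Wei, Luo (2023). No-regret online reinforcement learning with adversarial losses and transitions. NeurIPS.
- Lai, Robbins (1985). Asymptotically efficient adaptive allocation rules. Adv. Appl. Math.
- Lattimore, Szepesvári (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS.
- Lee, Luo, Wei, Zhang, Zhang (2021). Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. ICML.
- Liu, Wei, Zimmert (2023). Bypassing the simulator: near-optimal adversarial linear contextual bandits. arXiv:2309.00814.
- Zhao, Tan (2026). Best-of-both-worlds FTRL for linear bandits: the interplay of information acquisition, corruption, and geometry. arXiv:2611.01299.
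- Zimmert, Seldin (2021). Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. JMLR.

## Appendix A. Analysis of the First Reduction (Theorem 4)

Let $\mathbb E_k$ condition on the start of epoch $k$, and let $r_k(x)$ be the sum of $\mu_t(p_t)-\mu_t(x)$ over that epoch. Put $\rho_k=28\sqrt{cL_k}$ and $\Psi_k=\frac32\rho_ka_k$. Since $\rho_{k+1}=\sqrt2\rho_k$, we have $\Psi_{k+1}\le\rho_kb_k/8$. Also $\Psi_{k+1}=0$ whenever the set changes.

**Adversarial regime.** By (H1),
$$\mathbb E_k\big[r_k(x)+\Psi_{k+1}\mathbb 1\{x\notin S_{k+1}\}\big]\le2\rho_k+\Psi_k\mathbb 1\{x\notin S_k\}.$$
Summing gives regret at most $2\sum_k\rho_k=O(\sqrt{cT})$.

**The $(U,\Delta,C,D)$ regime.** If $U=\mathcal X$, the regret is at most $D$. If $T<C/\Delta$, the adversarial bound suffices. Otherwise every action outside $U$ has cumulative mean loss at least that of any $u\in U$, so we fix such a $u$ as comparator. Define
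$$\tilde r_k=r_k(u)-\sum_{t\in\text{epoch }k}D_t+\Psi_{k+1}\mathbb 1\{U\not\subseteq S_{k+1}\}-\Psi_k\mathbb 1\{U\not\subseteq S_k\}.$$
Then $\mathrm{Reg}_T(u)\le D+\mathbb E\sum_k\tilde r_k$. Apply (H1) to $u$ if $U\subseteq S_k$, and to a member of $U\setminus S_k$ otherwise. This gives
$$\mathbb E_k\tilde r_k\le2\rho_k-\tfrac18\rho_k\,\mathbb E_k[b_k]\,\mathbb 1\{U\not\subseteq S_k\}.\tag{1}$$

Let $k_0$ be the first epoch with $L_k\ge L_0+c/\Delta^2+C/\Delta$. With $s_k,h_k,\beta_k$ as in (H4), define $H_k=2h_k\le2$ if $S_k=U$, $H_k=6$ if $S_k=\mathcal X$, and $H_k=12$ otherwise. After the final epoch set $H_{k+1}=0$. We claim that for $k\ge k_0$,
$$\mathbb E_k\big[\tilde r_k/\rho_k+\sqrt2H_{k+1}\big]\le H_k+O(\beta_k).\tag{2}$$

- If $S_k=\mathcal X$, then (1), (H2) and (H3) bound the left side by $2+\sqrt2(2+\frac{12}{16})<6$.
- If $U\subsetneq S_k\subsetneq\mathcal X$, then (1) and (H3) bound it by $2+\sqrt2(6+\frac{12}{16})<12$.
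- If $U\not\subseteq S_k$, let $q$ be the probability of passing. Then (1) and (H2) give $2-25q+\sqrt2(6+6q)<12$.
- If $S_k=U$, then $H_{k+1}\le40s_k/(s_k+b_k)$ on the event $S_{k+1}=U$, because $s_{k+1}\le s_k$. So (H4) gives $h_k+O(\beta_k+\sqrt{\beta_kh_k})\le2h_k+O(\beta_k)$.

Multiply (2) by $\rho_k$ and telescope, using (1) before $k_0$. We obtain
$$\mathrm{Reg}_T(u)\le D+O(\rho_{k_0})+O\Big(\sum_{k\ge k_0}\rho_k\beta_k\Big),\qquad \rho_k\beta_k=\frac{784c}\Delta+\frac{28C}\Delta\sqrt{\frac c{L_k}}.$$
There are $O(\log(2+T\Delta^2/c))$ terms. Their second parts form a geometric series with sum $O(\sqrt{cC/\Delta})$. Finally, $\rho_{k_0}=O(\sqrt{cL_0}+c/\Delta+\sqrt{cC/\Delta})$. ∎

## Appendix B. Analysis of the Second Reduction (Theorem 7)

Sums run to the end or interruption of the epoch, and $b,b'$ denote the values at that time. Let $p_t^{\rm in},p_t^{\rm out}$ be the distributions of the copies on duty. Put $g_t=\mu_t(p_t^{\rm out})-\mu_t(p_t^{\rm in})=\mathbb E_t\hat g_t$. Then
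$$\mu_t(p_t)=\mu_t(p^{\rm in}_t)+w_tg_t=\mu_t(p^{\rm out}_t)-(1-w_t)g_t.\tag{3}$$

**Regret of each side.** Copy $j$ is fed with probability exactly $2^{-j}$ in each round on duty. Its expected regret over those rounds is thus $2^j$ times its regret over the fed rounds. Conditionally on the history at its first round on duty, this is at most $2^j\sqrt{c2^{-j}L}=2^{j/2}\sqrt{cL}$. For the screening algorithm it is at most $2\sqrt{cL}$, which proves (H1) when $S=\mathcal X$.

If $J$ is the largest index used on a side, these bounds sum to at most $(2+\sqrt2)2^{J/2}\sqrt{cL}$. Since $-b'\le z_t\le b$, we have $2^{J/2}\le2(1+b)$ on the outer side and $2^{J/2}\le2(1+b')$ on the inner side. Hence, for $x$ on the respective side,
$$\mathbb E\sum_t\big(\mu_t(p_t^{\rm out})-\mu_t(x)\big)\le\frac\rho4\mathbb E(1+b),\qquad \mathbb E\sum_t\big(\mu_t(p_t^{\rm in})-\mu_t(x)\big)\le\frac\rho4\mathbb E(1+b').\tag{4}$$

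**Proof of (H1).** Define
$$F(z)=\int_z^\infty\phi=\max\{-z,0\}+\frac1{2(1+|z|)},\qquad F''(z)=(1+|z|)^{-3}.$$
A move from $z_t$ towards the origin comes from a side with probability at least $1/2$, so its length is at most $2/\rho\le1/14$. Therefore $F''\le\frac54(1+|z_t|)^{-3}$ between $z_t$ and $z'$. Also $\mathbb E_t\hat g_t^2\le\frac1{w_t}+\frac1{1-w_t}\le4(1+|z_t|)^2$. Taylor's theorem gives
$$\rho\,\mathbb E_t[F(z')-F(z_t)]\le-w_tg_t+\frac3{\rho(1+|z_t|)}.$$
Let $\Sigma$ be the expected sum of the last terms. Then $\Sigma\le3L/\rho\le\rho/200$.

Suppose step 4 raises $b$ from $b_{\rm old}$ to $b_{\rm new}$. It then raises $F$ by $\int_{b_{\rm new}}^{z'}\phi\le\int_{b_{\rm old}}^{b_{\rm new}}\phi$, since the intervals have equal length and $\phi$ decreases. These increases total at most $F(a)$. When step 4 raises $b'$, it lowers $F$ by at least half the increase of $b'$. As $F\ge0$ and $z_1=a$,
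$$\mathbb E\sum_tw_tg_t\le\frac\rho{1+a}+\Sigma-\frac\rho2\mathbb Eb'.\tag{5}$$
Now use $F(-z)$. It starts below $a+\frac12$. Changes of $b'$ raise it by at most $F(0)=\frac12$ in total, and changes of $b$ lower it by at least $(b-a)/2$. Thus
$$-\mathbb E\sum_t(1-w_t)g_t\le\rho\Big(1+\frac32a\Big)+\Sigma-\frac\rho2\mathbb Eb.\tag{6}$$
Combining (3)–(6) proves (H1).

**Proof of (H2).** If $S\ne\mathcal X$, every $w_t$ is at least $\phi(b)$. Passing therefore forces $2(1+b)^2\ge10^5$.

**Proof of (H3).** On a pass, the screening algorithm is on duty in at least $3L/4$ rounds. Its number of feeds $\tau$, minus half its number of rounds on duty, is a martingale with variance at most $L/4$. Chebyshev's inequality gives $\Pr(\text{pass},\tau<L/4)\le16/L$. So $\Pr(\text{pass},S'\ne U)$ is at most $1/16$, and at most $17/L$ when $S=U$.

**Proof of (H4).** We subtract the unspent corruption and rescale. Define
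$$y_t=\frac1s\Big(z_t-\frac{C-\sum_{i<t}C_i}\rho\Big),\qquad \psi_t=\frac s{s+\max\{z_t,0\}},\qquad m=\frac1L\mathbb E\sum_t\psi_t.$$
Since $C/\rho=s-1$,
$$\frac{z_t}s-1\le y_t\le\frac{z_t}s,\qquad 1+|z_t|\le s(1+|y_t|),\qquad \phi(y_t)\ge\frac{\psi_t^2}2,\qquad \frac1{1+|y_t|}\le2\psi_t.$$
Before step 4, $y_t$ moves to $y'=y_t+(\hat g_t+C_t)/(s\rho)$. As $S=U$, we have $\mathbb E_t[\hat g_t+C_t]\ge\Delta$. Also $\mathbb E_t(\hat g_t+C_t)^2\le16s^2(1+|y_t|)^2$.

Between $y_t$ and $y'$ we have $F''\le8(1+|y_t|)^{-3}$. This is immediate if $|y_t|\le1$. Otherwise $y_t$ and $z_t$ have the same sign, so a move towards the origin has length at most $4/\rho$. Consequently,
$$s\rho\,\mathbb E_t[F(y')-F(y_t)]\le-\frac\Delta2\psi_t^2+\frac{128s}\rho\psi_t.$$
Both $F(y_1)$ and, by the earlier argument, the total increase caused by step 4 are at most $F(a/s-1)\le3h$. Summing and applying Cauchy–Schwarz,
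$$\frac\Delta2Lm^2\le6s\rho h+\frac{128sL}\rho m.$$
Since $\rho^2\ge784L$, this gives $m^2\le12\beta h+\beta m$. Hence $m\le\beta+\sqrt{12\beta h}$.

Each of $w_t$, $1/(1+|z_t|)$ and $s/(s+b)$ is at most $\psi_t$. The inner side plays only in $U$, so (3) and (5) give $\mathrm{Reg}(u)\le\mathbb E\sum_tD_t+\rho h+\rho m/200$. In a complete epoch, $\mathbb E[s/(s+b)]\le m$ and $\Pr(\text{fail or }S'\ne U)\le10^5m+17/L$. As $1/L\le\beta$, (H4) follows. ∎

## Appendix C. Analysis of the Screening Algorithms (Lemma 6)

**Part (a).** Let $U=\{u\}\subseteq S$. The expected number of plays other than $u$ is at most $(\sqrt{cL}+C)/\Delta$. An error with $\tau\ge L/4$ requires at least $L/8$ such plays, so Markov's inequality gives the claim. If $S=U$, no error is possible.

**Part (b).** We use exponential weights with a bonus, in the manner of EXP3.P (Auer et al., 2002). Put
$$\iota=\log(3NL),\qquad \gamma=\min\Big\{1,\frac c{d\iota}\Big\},\qquad \eta=\sqrt{\frac{\gamma\iota}{dL}},\qquad R=\frac\iota\eta=\frac{\eta dL}\gamma .$$
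Then $\gamma R\le\sqrt{cL}$ and $\eta L\le R\le(c+d\iota)\sqrt{L/c}$. If $\eta>1/12$, run $\mathcal A_S$ and return $S$.

Otherwise, in each round play and feed $\mathcal A_S$ with probability $1-\gamma$. With probability $\gamma$, play from the distribution on $S$ given by
$$P_t(x)\propto\exp\big(-\eta Y_{t-1}(x)+10\eta W_{t-1}(x)\big).$$
Here $W_t$ is the cumulative sum of $e_t(x)=\min\{1,\eta v(x,P_t)/\gamma\}$, and $Y_t$ is the cumulative sum of $y_t$. If $P_t$ was used and $e_t(x)<1$, then $y_t(x)$ is $\hat\ell_t(x)/\gamma$ clipped to $[-1/\eta,1/\eta]$. Otherwise $y_t(x)=0$. At time $\tau$, return the set of $x\in S$ with
$$Y(x)-2W(x)\le\min_{x'\in S}\big(Y(x')+2W(x')\big)+4R+\sqrt{cL}.$$

*Concentration.* Condition on the context, if any, and let $\bar\mu_t$ be the conditional mean loss. Clipping a variable $X$ at $\pm M$ changes its mean by at most $\mathbb EX^2/(4M)$. So $|\mathbb Ey_t-\bar\mu_t|\le e_t$ and $\eta\mathbb Ey_t^2\le e_t$ in each coordinate. Using $e^z\le1+z+z^2$ for $|z|\le1$,
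$$\mathbb Ee^{\pm\eta y_t(x)}\le\exp\big(\pm\eta\bar\mu_t(x)+2\eta e_t(x)\big).$$
Let $\Phi_t=\sum_x\exp(-\eta Y_t(x)+10\eta W_t(x))$. Since $\sum_xP_t(x)e_t(x)\le\eta d/\gamma$,
$$\mathbb E\frac{\Phi_t}{\Phi_{t-1}}\le\sum_xP_t(x)e^{-\eta\bar\mu_t(x)+12\eta e_t(x)}\le1-\eta\bar\mu_t(P_t)+156\eta^2d/\gamma .$$
Write $M_t(x)=\sum_{i\le t}\mu_i(x)$ and $\bar M_t=\sum_{i\le t}\mu_i(P_i)$. Averaging over the context shows that
$$\exp\big(\pm\eta(Y_t(x)-M_t(x))-2\eta W_t(x)-\eta^2t\big)\quad\text{and}\quad \Phi_t\exp\big(\eta\bar M_t-156\eta^2dt/\gamma\big)$$
are supermartingales. Apply Markov's inequality at $\tau$. With probability at least $1-3Ne^{-\iota}=1-1/L$, every $x\in S$ satisfies $\bar M-Y(x)+10W(x)\le157R$ and the first inequality below, and hence also the second:
$$|Y(x)-M(x)|\le2W(x)+2R,\qquad \bar M-M(x)+8W(x)\le159R.\tag{7}$$
The regret is therefore at most $\sqrt{cL}+\gamma(159R+1)\le161\sqrt{cL}$.

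*Correctness.* Suppose that (7) holds, $\tau\ge L/4$, $D\le\sqrt{cL}$, and $\Delta L\ge K(C+R+\sqrt{cL})$ for a large universal constant $K$. The last condition implies $\eta\le1/12$ and $L\ge32$.

Each $u\in U$ has $M(u)\le M(x')+D$ for all $x'\in S$, so it is retained. For $x\in S\setminus U$, put $V=M(x)-M(u)\ge\Delta L/4-C$ and $H=C+D+159R$. Since $\bar M\ge M(u)-C-D$, (7) gives $8W(x)\le V+H$ and $8W(u)\le H$. Therefore
$$Y(x)-2W(x)-Y(u)-2W(u)\ge V/2-H-4R>4R+\sqrt{cL},$$
and $x$ is removed. Solving the conditions on $L$, using $d\le N$, gives the stated burn-in. ∎

## Appendix D. Analysis of the Lower Bound (Theorem 9)

Fix an integer $s$ with $R<2s\Delta$ and $2s\le T$. Let $k$ be the expected number of plays other than $x_0$ during $(s,2s]$ under $\nu_\Delta$. We show that $k>n^2/(3000\Delta^2)$. Summing over $s=2^i\lfloor R/\Delta\rfloor$, $i\ge0$, then proves the theorem.

Draw $\sigma$ uniformly from $\{\pm1\}^n$. The adversary follows $\nu_\Delta$ through round $s$ and gives all actions mean $\frac12$ after round $2s$. In between, $x_0$ keeps its law, and the action $z$ has Bernoulli loss with mean
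$$\frac12-\frac{8\Delta}n\langle z,\sigma-m_t\rangle\in\Big[\frac14,\frac34\Big].$$
Here $m_t$ is the posterior mean of $\sigma$ given the learner's history before round $t$, defined recursively. It is a function of that history alone, so each fixed $\sigma$ defines a valid adaptive linear environment.

Averaged over $\sigma$, every observation has the same conditional mean as under $\nu_\Delta$. Since observations are binary, the history $\mathcal H$ through round $2s$ has exactly the same marginal law as under $\nu_\Delta$.

Let $P_\sigma$ be the law of $\mathcal H$ given $\sigma$, and let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. The flip changes the displayed mean by $16\Delta/n$. By Jensen's and Pinsker's inequalities, convexity of KL, and the chain rule,
$$\mathbb Em_{t,i}^2\le\mathbb E\big(\mathbb E[\sigma_i\mid\mathcal H,\sigma_{-i}]\big)^2\le2I(\sigma_i;\mathcal H\mid\sigma_{-i})\le\mathbb E_\sigma\mathrm{KL}(P_\sigma\|P_{\sigma^i})\le\frac{16}3\Big(\frac{16\Delta}n\Big)^2k.$$
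If $k\le n^2/(3000\Delta^2)$, this is at most $\frac12$. Then $\mathbb E\langle\sigma,\sigma-m_t\rangle=n-\mathbb E\|m_t\|^2\ge n/2$.

So the action $\sigma$ has expected loss $\frac12$ through round $s$ and at most $\frac12-4\Delta$ during $(s,2s]$. The learner's expected loss is at least $\frac12-\Delta$ in each of these rounds. The regret against $\sigma$, averaged over $\sigma$, is thus at least $2s\Delta>R$, a contradiction. ∎

## Appendix E. Analysis of the Instance-Dependent Bounds (Theorem 10)

Let $\mathcal M_S$ be the first algorithm of Theorem 2 on the action set $S$. For multi-armed bandits, Tsallis-INF gives $c=O(N)$. Put $\lambda=\log T$, $m=\lceil\sqrt\lambda\rceil$ and $\varepsilon=\lambda^{-1/8}$. Unless $\lambda\ge3$ and $T\ge N^2\lambda^{20}$, simply run $\mathcal M_{\mathcal X}$.

To run $\mathcal M_S$ *with probes* $q_t$ means the following. With probability $\frac12$, play from its distribution $P_t$ and feed it. With probability $q_t(x)$, play $x$ as a probe. Otherwise play from $P_t$ without feeding it.

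> **Algorithm 3.**
> 1. For $\lceil\lambda^{20}\rceil$ rounds, run $\mathcal M_{\mathcal X}$ with probes. While some action has fewer than $m$ probes, probe one such action with probability $\lambda^{-12}$. If samples are still missing at the end, go to phase 3. Otherwise compute the empirical means $\hat\mu$, their minimum $\hat\mu^*$, the gaps $\hat\Delta_x$, and $S=\{x:\hat\Delta_x\le\varepsilon\}$.
> 2. Run a fresh $\mathcal M_S$ with probes (none if $S=\mathcal X$). Each $x\notin S$ has a bank, which starts at $\lambda^6$ and follows
> $$B_{t+1}(x)=B_t(x)+y_t(x)-2\ell_{t,A_t}\mathbb 1\{\mathcal M_S\text{ is fed}\}.$$
> Stop before any round at which a bank is below $\lambda^5$, or $\sum_xq_t(x)>\frac12$, or at least $\lambda^2$ probes have been made in this phase.
> 3. Run a fresh $\mathcal M_{\mathcal X}$ for the remaining rounds.

Sections E.2 and E.3 specify $q_t$ and $y_t$ for phase 2. In every environment, both choices keep the banks nonnegative and satisfy $\mathbb E_ty_t(x)\le\mu_t(x)$.

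### E.1 Common analysis

The regret of phase 1 or 2 against $x$ is $\mathbb E\sum_t(\mu_t(P_t)-\mu_t(x))$ plus the cost of the probes, which is at most one each. If $x$ is available to the running algorithm, this sum is twice that algorithm's regret. Otherwise it is at most $\lambda^6$, because
$$0\le\mathbb EB_{\rm end}(x)\le\lambda^6+\mathbb E\sum_t\big(\mu_t(x)-\mu_t(P_t)\big).$$
By Theorem 4, the adversarial regret is $O(\sqrt{cT}+Nm+\lambda^6)=O(\sqrt{cT})$.

Now consider a $C$-corruption and put $Q=\sqrt{cC/\Delta}+D$. As in Appendix A, it suffices to compare with $u\in U$. Against $u$, Theorem 2 also holds at stopping times, since continuing with $\nu$ only adds regret. Below, $T$ is large, and $O_\nu$ and $o$ are uniform over corruptions.

Let $\mathcal E$ be the event that phase 1 collects all its samples and $\|\hat\mu-\mu\|_\infty\le2\lambda^{-1/5}$. In case (b), require also that $\sum|\ell-\ell^0|\le1$ over the probes, and that the empirical distribution functions of the clean samples $\ell^0$ are uniformly accurate to $\lambda^{-1/5}$.

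Samples are missing with probability at most $Nm\lambda^{-8}$. The expected corruption on the probes is at most $C\lambda^{-12}$. Markov's inequality, together with Azuma's inequality in (a) or the Dvoretzky–Kiefer–Wolfowitz inequality in (b), gives
$$\Pr(\mathcal E^c)\le O_\nu(\lambda^{-6})+\min\{1,C\lambda^{-12}\}\le\big(O_\nu(1)+\sqrt C\big)\lambda^{-6}.$$

Phase 1 costs $O(Q)+O_\nu(\log\lambda)+Nm=O(Q)+o(\lambda)$. On $\mathcal E^c$, the later phases cost at most $O(Q)+2\lambda^6$ in conditional expectation. This event therefore contributes $O(Q)+O_\nu(1)$.

On $\mathcal E$ we have $S=U$. The later phases then cost at most
$$O(Q)+\mathbb E\sum_{t,x}q_t(x)(\Delta_x+2\kappa_t)+O_\nu(\lambda)\Pr(\text{phase 3 is reached}).\tag{8}$$
This is at most $O(Q)+2\lambda^2$, which is $O(Q)$ if $C\ge\lambda^4$.

It remains to treat $C<\lambda^4$, conditionally on an outcome of phase 1 in $\mathcal E$. We prove three facts about phase 2:

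1. $\sum_xq_t(x)=o(\lambda^{-4})$ whenever all banks are at least $\lambda^5$.
2. With probability $1-o(1)$, no bank falls below $\lambda^5$.
3. The expected number of probes is $o(\lambda^2)$, and $\mathbb E\sum_{t,x}q_t(x)\Delta_x\le(G+o(1))\lambda$.

They imply that phase 3 is reached with probability $o(1)$. So (8) is at most $(G+o(1))\lambda+O(Q)$, as required.

### E.2 Probing by a design: part (a)

Choose $\omega$ to minimize $\sum_x\omega(x)(\hat\Delta_x+\varepsilon)$, up to an additive $\varepsilon$, subject to $v(x,\omega)\le\hat\Delta_x^2$ for $x\notin S$. Put
$$r=1+\log N,\qquad Z_t(x)=\frac{B_t(x)}{\hat\Delta_x},\qquad \theta_t=\frac{\min_xZ_t(x)}{40r},\qquad q_t=\frac\omega{\theta_t}.$$
Let $X_t(x)=\theta_t\hat\ell_t(x)/|\omega|$ on probe rounds, using the estimator for $\omega/|\omega|$, and $X_t(x)=0$ otherwise. Its mean is $\mu_t(x)$ and its second moment is at most $\theta_t\hat\Delta_x^2$. To obtain $y_t(x)$, clip $X_t(x)$ at $\pm\theta_t\hat\Delta_x$ and subtract $\hat\Delta_x/4$. Then
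$$\mu_t(x)-\hat\Delta_x/2\le\mathbb E_ty_t(x)\le\mu_t(x),\qquad B_{t+1}(x)\ge\tfrac{39}{40}B_t(x)-3>0.$$

On $\mathcal E$, any fixed design feasible for $\Gamma$ becomes feasible here after scaling by $1+o(1)$. The objective is thus at most $\Gamma+o(1)$. Since $\hat\Delta_x+\varepsilon\ge\max\{\Delta_x,\varepsilon\}$, we get $\sum_x\omega(x)\Delta_x\le\Gamma+o(1)$ and $|\omega|=O_\nu(\lambda^{1/8})$. This proves fact 1.

The increment $\zeta$ of $Z_t(x)$ satisfies $\mathbb E_t\zeta\ge\frac13-O_\nu(\kappa_t)$, $|\zeta|\le2\theta_t$ and $\mathbb E_t\zeta^2\le3\theta_t$. For $|\xi|\le1/(20r)$ we have $(1+\xi)^{-r}\le1-r\xi+2r^2\xi^2$. Taking $\xi=\zeta/Z_t(x)$ yields
$$\mathbb E_tZ_{t+1}(x)^{-r}\le Z_t(x)^{-r}\Big(1-\frac r{6Z_t(x)}+O_\nu(\kappa_t\lambda^{-5})\Big).$$
Let $\Phi_t=\sum_{x\notin S}Z_t(x)^{-r}$. The power mean inequality gives $\sum_xZ_t(x)^{-r-1}\ge\Phi_t(\Phi_t/N)^{1/r}\ge\Phi_t/(e\min_xZ_t(x))$. Hence
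$$\mathbb E_t\Phi_{t+1}\le\Phi_t\exp\Big(-\frac1{240e\,\theta_t}+O_\nu(\kappa_t\lambda^{-5})\Big).$$
The corruption terms sum to $o(1)$. A bank below $\lambda^5$ requires $\Phi$ to grow by a factor $\Omega_\nu(\lambda^r)$, so optional stopping proves fact 2.

Taking logarithms and using Jensen's inequality with $\mathbb EB_{\rm end}(x)\le\lambda^6+T$ gives $\mathbb E\sum_t1/\theta_t\le(240e\,r+o(1))\lambda$. This proves fact 3 with $G=240e\,r\,\Gamma$.

### E.3 Probing by bets: part (b)

If $\hat\mu^*=0$, go to phase 3. Otherwise put $f_\alpha(\ell)=\log(1-\alpha+\alpha\ell/\hat\mu^*)$. For $x\notin S$, let $\alpha_x\in[0,1-1/\log\lambda]$ maximize the empirical mean of $f_\alpha$ over the samples of $x$. It is positive because $\hat\mu(x)>\hat\mu^*$. Define
$$q_t(x)=\frac{\hat\mu^*}{\alpha_xB_t(x)},\qquad y_t(x)=\hat\mu^*+\mathbb 1\{x\text{ is probed}\}\frac{\ell_{t,x}-\hat\mu^*}{q_t(x)}.$$
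The estimate $y_t(x)$ is unbiased. A probe of $x$ changes its bank to $B_t(x)e^{f_{\alpha_x}(\ell_{t,x})}+\hat\mu^*>0$. Any other round lowers it by at most 2.

On $\mathcal E$, the functions $f_\alpha$ are monotone, $O_\nu(\log\lambda)$-Lipschitz, and bounded in absolute value by some $J=\Theta_\nu(\log\log\lambda)$. Their empirical and true means therefore differ by $o(1)$, uniformly in $\alpha$. Replacing $\hat\mu^*$ by $\mu^*$ changes them by at most $|\log(\hat\mu^*/\mu^*)|=o(1)$. By concavity, restricting $\alpha$ loses at most a fraction $1/\log\lambda$ of $\mathcal K_x>0$. Thus
$$\mathbb E_\nu f_{\alpha_x}(\ell_x)\ge\mathcal K_x-o(1).$$
Since $f_\alpha\le\alpha/\hat\mu^*$, this keeps $\alpha_x$ bounded away from zero. So $q_t(x)=\Theta_\nu(1/B_t(x))$, which proves fact 1.

Let $\xi_t=\log(B_{t+1}(x)/B_t(x))$. On a probe of $x$, it equals $f_{\alpha_x}(\ell_{t,x})+o(1)$. On other rounds it equals
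$$\frac{\hat\mu^*-2\ell_{t,A_t}\mathbb 1\{\mathcal M_S\text{ is fed}\}}{B_t(x)}+O\big(B_t(x)^{-2}\big).$$
Because $P_t$ is supported on $U$, we have $|\mu_t(P_t)-\hat\mu^*|\le\kappa_t+o(1)$. Therefore
$$\mathbb E_t\xi_t\ge q_t(x)(\mathcal K_x-o(1))-O_\nu(\kappa_t\lambda^{-5}\log\lambda),\qquad |\xi_t|\le2J,\qquad \mathbb E_t\xi_t^2=O_\nu(J^2q_t(x)).$$
The corruption terms again sum to $o(1)$.

Take $\vartheta$ to be a sufficiently small $\nu$-dependent multiple of $J^{-2}$. By $e^z\le1+z+z^2$, the process $B_t(x)^{-\vartheta}$ is a supermartingale up to a total factor $1+o(1)$. The bank thus falls below $\lambda^5$ with probability $O(\lambda^{-\vartheta})=o(1)$, which is fact 2.

Finally, summing the drifts and applying Jensen's inequality,
$$(\mathcal K_x-o(1))\,\mathbb E\sum_tq_t(x)\le\log(\lambda^6+T)+o(1).$$
This proves fact 3 with $G=\sum_{x\notin U}\Delta_x/\mathcal K_x$. ∎
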